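\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\trunc}{\operatorname{trunc}}

\title{\bf Distributed Nash Equilibrium Seeking over Digital Channels:\\ An $nd/s$ Law for Games with a Known Smooth Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many bits an agent must communicate, asymptotically, for each bit of accuracy in distributed Nash equilibrium (NE) seeking. We consider strongly monotone games with $n$ agents and $d$-dimensional actions. The gradient of each agent is a private function, with locally Lipschitz derivative, of its own action and of a $d$-dimensional coupling term. The coupling is publicly known and of class $C^s$, $s\ge2$, and may be dense and nonlinear. The communication graph and bounds on the game are known, local computation is unrestricted, and each agent must find only its own action. We prove that the worst-case price is $nd/s+\omega d$ up to a factor $\mathcal O(\log n\log(nd))$, where $\omega$ is the inverse vertex expansion of the graph. On expanders, for fixed $d$ and finite $s$, it is $(1+o(1))nd/s$. For every $C^\infty$ coupling on an expander, $\mathcal O(d\log n\log(nd))$ bits per agent and round give the linear rate $2^{-t}$ after a transient, whatever the condition number. For linear couplings, $\mathcal O(d\log n)$ bits suffice. Any algorithm whose agents estimate the whole action profile needs $(n-1)d$ bits for this rate. The upper bounds rest on a quantizer that transmits residues of integers instead of their leading digits.
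\end{abstract}

\section{Introduction}

In markets, wireless systems and other network games, the cost of an agent often depends on agents with which it cannot communicate directly. The standard remedy in distributed Nash equilibrium (NE) seeking is to let each of the $n$ agents estimate all $d$-dimensional actions and reconcile these estimates with its neighbors \cite{YH,GP}. Messages then have dimension $nd$.

Quantization and compression shorten these messages while preserving linear convergence \cite{CMLL,CWYHS,MSL}. Ren, Jiang, Wang, Liu and Ding \cite{Ren} recently combined sparsification with uniform quantization to reach $\log_2(\mathcal O(nd))$ bits per transmission. They left open how such savings are related to the convergence rate. Their guaranteed contraction factor tends to one as $nd$ grows, and on graphs of bounded degree this cannot be avoided. An agent that estimates the whole profile must receive $(n-1)d$ bits each time the error is halved, however these bits are spread over the rounds.

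Smaller estimates are known to suffice when all agents depend on one common aggregate \cite{KNS}, or when each depends on few others \cite{BG}. Neither idea covers a network game \cite{PO} in which agent $i$ responds to its own aggregate $\sum_jW_{ij}x_j$ and $W$ is dense and of full rank. Even the usual two-dimensional block distribution of the product $Wx$ moves about $\sqrt n\,d$ numbers per agent. For general dense nonlinear couplings, we know of no earlier method that needs $o(nd)$ bits per agent to halve the error.

In this paper, we show that polylogarithmic bit rates are compatible with a convergence rate independent of $n$, with no sparsity or rank condition. We assume that the coupling, which describes how the actions reach each agent, is public, while the agents' responses to it are private. The price of a bit of accuracy is then governed by the smoothness $s$ of the coupling and by the inverse vertex expansion $\omega$ of the graph. Under Assumptions \ref{a:mon}--\ref{a:graph}, and with unrestricted local computation, the contributions are as follows.
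\begin{itemize}
\item We give a deterministic algorithm that, after a transient, spends $(1+\eta)nd/s+\mathcal O(\eta^{-1}\omega d\log n\log(nd))$ bits per agent for each bit of accuracy, for any $\eta\in(0,1/4]$. For $C^\infty$ couplings on expanders, the dependence on $n$ thus falls from linear to polylogarithmic.
\item We prove that every algorithm, even a randomized one, needs $\max\{(n-1)d/s,\omega d\}$ bits in the worst case. This determines the price on every connected graph up to logarithmic factors, and gives its leading constant when the first term dominates. We also show that the savings disappear for deterministic algorithms if the coupling is private.
\end{itemize}

Several ingredients are classical. Residue arithmetic, Newton's method with growing precision, and the ``bit-burst'' splitting of a number into blocks of doubling length, due to Brent and to D.~V. and G.~V.~Chudnovsky, are described in \cite{BZ}. Letting many workers evaluate a polynomial on coded inputs is the principle of coded computing \cite{BK,LCC}. Our linear solver is a form of binary cascade refinement \cite{Kie}. The bound $(n-1)d/s$ adapts the entropy argument for Vitushkin's theorem on superpositions \cite{Vit,KT}, and the bound $\omega d$ is a cut-set argument of the kind used in \cite{ASD,AFKZ}. What is new, to our knowledge, is that a network can attain the entropy bound, and can do so for an equilibrium defined implicitly by private functions.

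\emph{\bf Notation.} We write $N=nd$. Logarithms are binary, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ is the maximum norm of a vector. The $i$-th block of $v\in\R^N$ is $v_i\in\R^d$. The floor $\lfloor\cdot\rfloor$ and the rounding toward zero $\trunc(\cdot)$ act entrywise. The letter $C$ and the symbol $\mathcal O$ involve only absolute constants, and $1/\infty=0$.

\section{Problem Formulation}

\subsection{Game Model}

Each agent $i\in\mathbb V=\{1,\dots,n\}$, $n\ge2$, chooses $x_i\in\R^d$ and has a differentiable cost $f_i:\R^N\to\R$. An NE is a profile at which no agent gains by changing its own action. Let $H(x)=[\nabla_1f_1(x);\dots;\nabla_nf_n(x)]$. If $H$ is strongly monotone and Lipschitz, its unique zero $x^*$ is the unique NE. We fix a number $\Lambda\ge2$ known to all agents.

\begin{assumption}\label{a:mon}
$H$ is $\Lambda^{-1}$-strongly monotone and $\Lambda$-Lipschitz, and $\|x^*\|\le\Lambda$.
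\end{assumption}

\begin{assumption}\label{a:coup}
For every $i$, $\nabla_if_i(x)=g_i(x_i,z_i(x))$. The \emph{coupling} $z=[z_1;\dots;z_n]:\R^N\to\R^N$ is known to all agents and is of class $C^s$, with $s\in\{2,3,\dots,\infty\}$. The map $g_i:\R^{2d}\to\R^d$ is known only to agent $i$. On the unit ball around $(x_i^*,z_i(x^*))$, its derivative $Dg_i$ exists, has norm at most $\Lambda$, and is $\Lambda$-Lipschitz.
\end{assumption}

We denote by $\mathcal G(z,\Lambda)$ the family of all such games. Network games have a linear coupling $z(x)=Wx$. A nonlinear example with $d=1$ is $z_i(x)=\log\sum_jW_{ij}e^{x_j}$ with positive weights. The private maps $g_i$ need not belong to any parametric family.

\subsection{Distributed Nash Equilibrium Seeking}

\begin{assumption}\label{a:graph}
The agents communicate over a fixed, connected, undirected graph $\G$ that they all know.
\end{assumption}

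\begin{definition}
In each round of a {\bf $B$-bit algorithm}, every agent transmits at most $B$ bits, each addressed to a set of its neighbors, and receives at most $B$ bits in total. The pattern of senders and recipients is fixed in advance. The bits sent by agent $i$ and its action $x_i(t)$ after round $t$ are arbitrary measurable functions of its private data, the bits it has received, and possibly a shared random seed.
\end{definition}

In particular, no link carries more than $B$ bits per round in either direction. Two parameters of the graph will appear. The \emph{bottleneck ratio} is
\[
\omega=\max\Big\{1,\ \max\frac{|\mathbb A|}{|\mathbb S|}\Big\},
\]
where the inner maximum is over partitions $\mathbb V=\mathbb A\cup\mathbb S\cup\mathbb A'$ with $\mathbb S\ne\emptyset$, $|\mathbb A|\le|\mathbb A'|$, and no edge between $\mathbb A$ and $\mathbb A'$. The \emph{congestion} is
\[
\chi=\min\ \max_{l\in\mathbb V}\ \frac1n\sum_{i\ne j}\mathbb P\{l\in\mathcal P_{ij}\},
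\]
where the minimum is over random simple paths $\mathcal P_{ij}$ from $i$ to $j$, endpoints included.

We use the approximate max-flow min-cut theorem for vertex capacities \cite{LR,FHL}. It states that, with unit capacities, all pairs of vertices can simultaneously route the amount $(C\log n)^{-1}\min|\mathbb S|/(|\mathbb A\cup\mathbb S|\,|\mathbb A'\cup\mathbb S|)$, where the minimum is over the same partitions. This minimum is at least $1/(2\omega n)$, so
\begin{equation}\label{e:LR}
1\le\chi\le C\omega\log n .
\end{equation}
The complete graph has $\chi<2$. By \emph{expanders} we mean graphs with $\omega=\mathcal O(1)$. They include the graphs of bounded degree whose algebraic connectivity is bounded away from zero.

\subsection{Problem of Interest}

An algorithm \emph{attains the exponent} $r>0$ on a family of games if there is a number $C_0$ such that, for every game in the family and every $t$,
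\begin{equation}\label{e:exp}
\mathbb P\big\{\|x(t)-x^*\|\le C_02^{-rt}\big\}\ge\tfrac23 .
\end{equation}
This covers both deterministic and mean-square linear convergence. The ratio $B/r$ is the number of bits per agent for each bit of accuracy. We want to determine the \emph{price}
\[
\beta_s(\G)=\sup_{z\in C^s,\ \Lambda\ge2}\ \inf\big\{B/r:\ \text{a $B$-bit algorithm attains $r$ on }\mathcal G(z,\Lambda)\big\},
\]
and the analogous price $\beta_{\rm lin}(\G)$, in which $z$ ranges over linear maps.

\section{Communication Quantization}

We use two communication primitives. In a \emph{broadcast of length $u$}, every agent delivers one $u$-bit message to all others. In an \emph{exchange of size $u$}, every agent delivers a separate message of at most $u/n$ bits to each other agent.

\begin{lemma}\label{l:route}
A $B$-bit algorithm can perform a broadcast of length $u$ in $nu/B+n^2$ rounds, and an exchange of size $u$ in $2\chi u/B+\mathcal O(n^3)$ rounds.
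\end{lemma}

The proof is in Appendix \ref{s:route}. On well-connected graphs an exchange is far cheaper than a broadcast. The following quantizer lets us compute with exchanges.

\begin{definition}
Let $u\ge n^2$, and let $\pi_j$ be the least power of the $j$-th prime that exceeds $2^{(u+1)/n}$. The {\bf residue quantizer of range $u$} maps $X\in\Z$ to $(X\bmod\pi_1,\dots,X\bmod\pi_n)$. An agent {\bf shares} $X$ by delivering the $j$-th residue to agent $j$, for every $j$.
\end{definition}

The $j$-th prime is at most $2^j$, so a residue has at most $(u+1)/n+n+1\le3u/n$ bits. Sharing $D$ integers per agent is therefore an exchange of size $3Du$.

Now let $F$ be a polynomial in previously shared integers, with commonly known integer coefficients, whose value satisfies $|F|\le2^u$. Agent $j$ can compute $F\bmod\pi_j$. Since $\prod_j\pi_j>2^{u+1}$, these residues determine $F$ by the Chinese remainder theorem. Hence
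\begin{equation}\label{e:crt}
\text{one exchange of size $3du$ gives each agent the values of its own $d$ such polynomials.}
\end{equation}
This cost depends on the size of the values, and not on the number of variables or monomials.

To pass from polynomials to smooth maps, put $\sigma=\min\{s,n\}$ and $\Omega=[-\Lambda-1,\Lambda+1]^N$. Let $M\ge1$ bound on $\Omega$ all partial derivatives of orders $0,\dots,\sigma$ of the components of $z$. We write
\[
X\lesssim Y\quad\text{if}\quad X\le(N\Lambda M)^{c\sigma}\,Y\ \text{ for an absolute constant }c.
\]
Only finitely many constants $c$ occur below. We may therefore fix an integer $w_0=n^2+\mathcal O(\sigma\log(N\Lambda M))$, with $w_0\ge n^2$, such that each of our estimates $X\lesssim Y$ implies
\begin{equation}\label{e:guard}
X\le2^{w_0-2}\,Y .
\end{equation}
A vector $v\in\R^N$ is \emph{held} by the agents if each agent $i$ knows $v_i$.

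\begin{lemma}\label{l:eval}
Let $1\le p\le\sigma$ and $a$ be integers with $m:=pa\ge w_0$. Let $A:\Omega\to\R^{N\times N}$ be a commonly known $C^p$ map whose entries have partial derivatives of orders $0,\dots,p$ bounded by $2\Lambda M$. Suppose that $x\in\Omega$ is held, $\bar x\in\Omega$ is commonly known, and $\|x-\bar x\|_\infty\le2^{-a}$.

After one preparatory exchange of size $\mathcal O(dm\log(2p))$, the following can be done any number of times. Given a held vector $v$ with $\|v\|_\infty\le1$, two exchanges of size $\mathcal O(dm)$ let the agents hold $A(x)v$ with error $\lesssim2^{-m}$. If $A$ is constant, this holds for every integer $m\ge w_0$, without $\bar x$ and without preparation.
\end{lemma}

The proof is in Appendix \ref{s:eval}.

\begin{remark}
Only the leading fraction $1/p$ of the digits of $x$ has to be broadcast. Applying \eqref{e:crt} directly to a Taylor polynomial would produce integers of about $pm$ bits, and the total price would be of order $nd/p+dp\ge\sqrt n\,d$. Lemma \ref{l:eval} replaces the factor $p$ by $\log(2p)$. It splits $x-\bar x$ into blocks so that every monomial with a long integer part is negligibly small.
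\end{remark}

\section{Main Results}

Algorithm \ref{alg} is an inexact Newton method in which no agent learns the whole profile to full precision. It runs in epochs, each of which raises the number of correct bits from $k$ to $(1+\eta)k$. During an epoch the agents play the profile with which it started. The parameters of the epoch are
\begin{equation}\label{e:par}
L=\lceil\log N\rceil+2,\qquad w=\Big\lceil\frac{\eta k}{2^L-1}\Big\rceil,\qquad a=\Big\lceil\frac{(1+\eta)k+w}{\sigma}\Big\rceil .
\end{equation}

\begin{algorithm}[ht]
\caption{NE seeking with residue quantization}\label{alg}
\begin{algorithmic}
\State {\bf Initialization}: By quantized gradient play, find a common $x$ with $\|x-x^*\|\le2^{-k_0}$. Set $\bar x=x$.
\For{$k=k_0,\ (1+\eta)k_0,\ (1+\eta)^2k_0,\dots$}
\State 1. Broadcast the digits needed to update $\bar x$ so that $\|x-\bar x\|_\infty\le2^{-a}$.
\State 2. Obtain $\hat z\approx z(x)$ by Lemma \ref{l:eval}. Agent $i$ sets $h_i=g_i(x_i,\hat z_i)$ and $[P_i\ R_i]=Dg_i(x_i,\hat z_i)$.
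\State 3. Broadcast $\hat P_i,\hat R_i$, the roundings of $P_i,R_i$ to multiples of $2^{-3w}$.
\State 4. Compute $v=\Solve_L\big(-2^kh/(2\Lambda)\big)$ and set $x\leftarrow x+2\Lambda2^{-k}v$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $P,R,\hat P,\hat R$ be the corresponding block diagonal matrices, and put
\[
J=P+R\,Dz(x),\qquad \hat J=\hat P+\hat R\,Dz(\bar x).
\]
The routine $\Solve_L(b)$ approximately solves $Jv=b$, using the commonly known matrix $\hat J$ as a preconditioner. It is specified, together with $k_0$, in Appendix \ref{s:up}.

\subsection{Convergence Analysis for the Residue Quantizer}

\begin{theorem}\label{t:up}
Let Assumptions \ref{a:mon}--\ref{a:graph} hold, let $B\ge1$ be an integer, and let $\eta\in(0,1/4]$. Algorithm \ref{alg} can be run as a deterministic $B$-bit algorithm such that, for every game in $\mathcal G(z,\Lambda)$,
\[
\|x(t)-x^*\|\le2^{-B(t-t_0)/\beta}\quad(t\ge t_0),\qquad\text{where}\quad\beta=(1+\eta)\frac{nd}{s}+\frac C\eta\,\chi d\log(nd).
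\]
The time $t_0$ is bounded by a polynomial in $n,d,B,\Lambda,1/\eta$ and $\log M$. If $z$ is linear, a variant of the algorithm satisfies the same bound with $\beta=C\chi d$.
\end{theorem}

The proof is in Appendix \ref{s:up}. The conditioning of the game and the size of the derivatives of $z$ affect only the transient.

\subsection{Provable Bit Rates: Lower Bounds}

\begin{theorem}\label{t:low}
Let Assumption \ref{a:graph} hold and let $\Lambda\ge2\sqrt N$. In (i)--(iii), consider any $B$-bit algorithm that attains the exponent $r$ on $\mathcal G(z,\Lambda)$.
\begin{itemize}
\item[(i)] For every finite $s\ge2$ there is a coupling $z\in C^s$, depending only on $n,d,s$, that forces $B/r\ge(n-1)d/s$.
\item[(ii)] There is a linear coupling that forces $B/r\ge\omega d$.
\item[(iii)] For every coupling, if some agent keeps an estimate of the whole vector $x^*$ that satisfies \eqref{e:exp}, then $B/r\ge(n-1)d$.
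\item[(iv)] Suppose instead that $z_2=\dots=z_n=0$ and that $z_1$ is a linear map of norm at most $1/2$ known only to agent $1$. A deterministic $B$-bit algorithm that attains $r$ on all these games has $B/r\ge((n-1)d-2)/4$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{s:low}. Parts (iii) and (iv) use standard arguments and explain the choice of model. By (iii), on graphs of bounded degree, the algorithm of \cite{Ren} with $\mathcal O(\log(nd))$ bits per transmission has exponent $\mathcal O(\log(nd)/(nd))$, whichever quantizer it uses.

\subsection{Provable Bit Rates: The $nd/s$ Law}

Theorem \ref{t:up}, inequality \eqref{e:LR} and Theorem \ref{t:low}(i)--(ii) combine to give the following result.

\begin{theorem}\label{t:law}
For every connected graph $\G$, every $s\in\{2,3,\dots,\infty\}$ and every $\eta\in(0,1/4]$,
\[
\max\Big\{\frac{(n-1)d}{s},\ \omega d\Big\}\ \le\ \beta_s(\G)\ \le\ (1+\eta)\frac{nd}{s}+\frac C\eta\,\omega d\log n\log(nd).
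\]
In particular, $\beta_s(\G)=(1+o(1))\,nd/s$ whenever $s\,\omega\log n\log(nd)=o(n)$. Moreover,
\[
\omega d\le\beta_{\rm lin}(\G)\le C\omega d\log n .
\]
\end{theorem}

For the asymptotic statement, let $\eta$ tend to zero sufficiently slowly. Table \ref{tab} lists the consequences for well-connected graphs. Its entries are also the bit rates needed for the linear rate $2^{-t}$.

\begin{table}[ht]
\centering
\caption{Worst-case number of bits per agent for each bit of accuracy.}\label{tab}
\begin{tabular}{l||c|c}
 & Complete graph & Expanders\\ \hline
Algorithms that estimate the whole profile & $\ge(n-1)d$ & $\ge(n-1)d$\\
$C^s$ coupling ($s,d$ fixed, $n\to\infty$) & $(1+o(1))nd/s$ & $(1+o(1))nd/s$\\
$C^\infty$ coupling & $\mathcal O(d\log(nd))$ & $\mathcal O(d\log n\log(nd))$\\
Linear coupling & $\Theta(d)$ & $\mathcal O(d\log n)$
\end{tabular}
\end{table}

\section{Conclusion}

For strongly monotone games with a public $C^s$ coupling and sufficiently smooth private responses, a bit of accuracy costs each agent $nd/s+\omega d$ bits in the worst case, up to logarithmic factors. For fixed $d$, polylogarithmic bit rates can therefore guarantee a convergence rate independent of $n$ exactly when both $n/s$ and $\omega$ are polylogarithmic.

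These results concern communication at high accuracy. The transient can be long, and for nonlinear couplings the local computation can be exponential in $\min\{s,n\}$. We have not optimized either cost, and we do not know whether the logarithmic factors are necessary.

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{l:route}}\label{s:route}

For a broadcast, treat the sources in turn. Pipeline each message, in packets of $B$ bits, down a spanning tree rooted at its source. In a round, an agent receives at most one packet from its parent and addresses at most one to all its children. Each source takes at most $u/B+n$ rounds.

For an exchange, note that $\chi$ is the value of a linear program in nonnegative path weights, with $n(n-1)+n$ further constraints. It therefore has an optimal solution with at most $n^2$ paths. A path of weight $\phi$ carries its part of the message in $n$ packets of $\lceil\phi u/n^2\rceil$ bits. Divide time into frames, and let packet $l$ cross edge $e$ of its path in frame $l+e-1$. Then $2n$ frames suffice.

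In one frame, each agent sends at most $\Delta$ bits and receives at most $\Delta$ bits, where $\Delta\le\chi u/n+n^2$. Regard these bits as the edges of a bipartite multigraph of senders and receivers. By K\H{o}nig's edge coloring theorem, it is a union of $\Delta$ matchings. Serving $B$ matchings per round completes the frame in $\lceil\Delta/B\rceil$ rounds. \hfill$\square$

\section{Proof of Lemma \ref{l:eval}}\label{s:eval}

\emph{Splitting the argument.} Let $q=\lceil\log p\rceil$ and $\alpha_\ell=2^\ell a$. Starting from $e^0=x-\bar x$, define for $0\le\ell<q$
\[
X^\ell=\trunc(2^{2\alpha_\ell}e^\ell),\qquad e^{\ell+1}=e^\ell-2^{-2\alpha_\ell}X^\ell .
\]
By induction, $\|e^\ell\|_\infty\le2^{-\alpha_\ell}$ and $\|X^\ell\|_\infty\le2^{\alpha_\ell}$. Each agent computes its own blocks of these vectors. The preparatory exchange shares $X^0,\dots,X^{q-1}$ with range $4m$, and has size at most $12dqm$.

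Put $y=\bar x+\sum_\ell2^{-2\alpha_\ell}X^\ell$. Since we round toward zero, each coordinate of $y$ lies between those of $\bar x$ and $x$. Thus $y\in\Omega$ and $\|y-\bar x\|_\infty\le2^{-a}$. Also $\|x-y\|_\infty\le2^{-\alpha_q}\le2^{-m}$. By Taylor's theorem, the Taylor polynomial of $A$ of degree $p-1$ at $\bar x$, evaluated at $y$, differs from $A(x)$ by $\lesssim2^{-m}$.

\emph{Discarding long monomials.} Expand each entry of this polynomial in the scalar coordinates of $X^0,\dots,X^{q-1}$, without collecting terms. There are at most $p(Np)^p\lesssim1$ terms. Each has the form
\[
\gamma\,2^{-2E}\,\Pi,\qquad \Pi=[X^{\ell_1}]_{\nu_1}\cdots[X^{\ell_j}]_{\nu_j},\qquad E=\alpha_{\ell_1}+\dots+\alpha_{\ell_j},
\]
where $0\le j<p$, the coefficient $\gamma$ is commonly known, and $|\gamma|\le2\Lambda M$. We have $|\Pi|\le2^E$. A term with $E\ge m$ is therefore at most $2\Lambda M2^{-m}$ in absolute value, and we discard it. Every remaining term has $|\Pi|\le2^m$, whatever its degree.

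\emph{Evaluation.} Given $v$, the agents share $V=\trunc(2^mv)$ with range $4m$. For each row $\iota$ of $A$, define the integer polynomial
\[
F_\iota=\sum_{\nu=1}^N\ \sum_{\substack{\text{terms of entry }(\iota,\nu)\\ \text{with }E<m}}\big\lfloor2^{2m-2E}\gamma\big\rfloor\,\Pi\,[V]_\nu .
\]
Each floor changes $2^{-3m}F_\iota$ by at most $2^{-3m}|\Pi|\,|[V]_\nu|\le2^{-m}$. Adding the Taylor error, the discarded terms and the rounding of $v$ gives
\[
\big|2^{-3m}F_\iota-[A(x)v]_\iota\big|\lesssim2^{-m}.
\]
Hence $|F_\iota|\lesssim2^{3m}$, and $|F_\iota|\le2^{4m}$ by \eqref{e:guard}. By \eqref{e:crt}, one further exchange gives every agent the values $F_\iota$ for its $d$ rows. If $A$ is constant, only the terms with $j=0$ occur, and they involve neither $\bar x$ nor the $X^\ell$. \hfill$\square$

\section{Proof of Theorem \ref{t:up}}\label{s:up}

We have $8\le4N\le2^L<8N$ and $\eta\le1/4$. Take $k_0=C(Nw_0/\eta+BNn^3)$ with $C$ sufficiently large. For every $k\ge k_0$, the parameters \eqref{e:par} then satisfy
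\begin{equation}\label{e:ineq}
w\ge w_0,\qquad 12Nw\le k,\qquad 2(2^Lw+w+4)\le k,\qquad 3w\le a\le k .
\end{equation}
All message lengths below depend only on public parameters, so the communication pattern is fixed in advance.

\subsection{Initialization}

Start from $y^0=0$ and iterate $y^{j+1}=y^j-\Lambda^{-3}\tilde H(y^j)$. Here agent $i$ broadcasts its block of $H(y^j)$, rounded so that $\|\tilde H(y^j)-H(y^j)\|\le2^{-k_0}/(4\Lambda)$. By Assumption \ref{a:mon}, the map $y\mapsto y-\Lambda^{-3}H(y)$ has Lipschitz constant at most $\sqrt{1-\Lambda^{-4}}\le1-\Lambda^{-4}/2$. Therefore
\[
\|y^j-x^*\|\le(1-\Lambda^{-4}/2)^j\Lambda+2^{-k_0-1}.
\]
In particular $\|H(y^j)\|\le\Lambda(\Lambda+1)$. Accuracy $2^{-k_0}$ is reached after $\mathcal O(\Lambda^4k_0)$ broadcasts of length $\mathcal O(dk_0)$. Let $t_0$ be their duration. It is polynomially bounded by Lemma \ref{l:route}.

\subsection{One epoch}

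Assume that $\|x-x^*\|\le2^{-k}$. We show that the epoch ends with error at most $2^{-(1+\eta)k}$.

\emph{Step 1.} In the first epoch $\bar x=x$, and nothing is sent. Otherwise let $a_-\le a$ be the previous value of $a$, and assume inductively that $\|\bar x-x^*\|_\infty\le2^{1-a_-}$. Then $\|x-\bar x\|_\infty\le2^{2-a_-}$. The agents broadcast $\trunc(2^a(x-\bar x))$, using $a-a_-+4$ bits per coordinate, and add $2^{-a}$ times this vector to $\bar x$. In both cases we now have $\|x-\bar x\|_\infty\le2^{-a}$ and $\|\bar x-x^*\|_\infty\le2^{1-a}$. In particular $x,\bar x\in\Omega$.

\emph{Step 2.} Apply Lemma \ref{l:eval} with $A=\operatorname{diag}(z)$, $p=\sigma$ and $v=\mathbf 1$. It gives $\|\hat z-z(x)\|\lesssim2^{-\sigma a}\le2^{-(1+\eta)k-w}$. The point $(x_i,\hat z_i)$ lies within distance $\lesssim2^{-k}$ of $(x_i^*,z_i(x^*))$, and so does $(y_i,z_i(y))$ for every $y$ on the segment from $x^*$ to $x$. Assumption \ref{a:coup} thus applies at all these points. Since $\sigma\ge2$, the map $Dz$ is Lipschitz on $\Omega$ with constant $\lesssim1$. We obtain
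\begin{equation}\label{e:newton}
\|h-H(x)\|\lesssim2^{-(1+\eta)k-w},\qquad\|J-DH(x^*)\|\lesssim2^{-k},\qquad\|H(x)-J(x-x^*)\|\lesssim2^{-2k}.
\end{equation}
In particular $\|h\|\le2\Lambda2^{-k}$.

\emph{Step 3.} Each broadcast entry has at most $4w$ bits. Since $a\ge3w$, we have $\|\hat J-J\|\lesssim2^{-3w}$. Strong monotonicity gives $\|DH(x^*)^{-1}\|\le\Lambda$. Both $J$ and $\hat J$ are within $1/(2\Lambda)$ of $DH(x^*)$, so
\begin{equation}\label{e:inv}
\|J^{-1}\|\le2\Lambda,\qquad\|\hat J^{-1}\|\le2\Lambda .
\end{equation}

\emph{Step 4.} Put $\rho_\ell=2^\ell w+2$. For $0\le\ell\le L$ we construct $\Solve_\ell$. From a held vector $b$ with $\|b\|_\infty\le1$, it produces a held vector $v$ with
\begin{equation}\label{e:solve}
\|b-Jv\|_\infty\le2^{-\rho_\ell}.
\end{equation}
By \eqref{e:inv}, any such $v$ satisfies $\|v\|\le4\Lambda N$.

For $\ell=0$, apply Lemma \ref{l:eval} to the constant matrix $\hat J^{-1}$ with $m=3w$. The result satisfies $\|b-Jv\|\lesssim2^{-3w}$, which implies \eqref{e:solve}.

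For $\ell\ge1$, write $\rho=\rho_{\ell-1}$ and proceed as follows.
\begin{enumerate}
\item Compute $v'=\Solve_{\ell-1}(b)$.
\item Apply Lemma \ref{l:eval} to $A=Dz$ and the vector $v'/(4\Lambda N)$, with $p=\sigma-1$ and with $a$ replaced by $a_\ell=\lceil(2\rho+w)/(\sigma-1)\rceil$. This is allowed because \eqref{e:ineq} gives $a_\ell\le\lceil k/(2\sigma-2)\rceil\le a$. The agents now hold $Dz(x)v'$ with error $\lesssim2^{-2\rho-w}$. Using their own blocks $P_i,R_i$, they form $b'$ with
\[
\|b'-(b-Jv')\|_\infty\le2^{-2\rho},\qquad\text{and hence}\qquad\|b'\|_\infty\le2^{1-\rho}.
\]
\item Return $v=v'+2^{1-\rho}\,\Solve_{\ell-1}(2^{\rho-1}b')$.
\end{enumerate}
Then $\|b-Jv\|_\infty\le2^{-2\rho}+2^{1-2\rho}\le2^{-(2\rho-2)}=2^{-\rho_\ell}$, as required.

The update $\delta=2\Lambda2^{-k}v$ of Algorithm \ref{alg} thus satisfies $\|h+J\delta\|\lesssim2^{-k-2^Lw}\le2^{-(1+\eta)k-w}$. Now
\[
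J(x+\delta-x^*)=\big(J(x-x^*)-H(x)\big)+\big(H(x)-h\big)+\big(h+J\delta\big).
\]
By \eqref{e:newton}, \eqref{e:inv} and $2k\ge(1+\eta)k+w$, we get $\|x+\delta-x^*\|\lesssim2^{-(1+\eta)k-w}$. By \eqref{e:guard}, the new error is at most $2^{-(1+\eta)k}$.

\subsection{Counting rounds}

We apply Lemma \ref{l:route}. An epoch contains $\mathcal O(N)$ broadcasts and exchanges, so the additive terms of that lemma total $\mathcal O(Nn^3)=\mathcal O(k/B)$ rounds. The remaining costs are as follows.
\begin{itemize}
\item Step 1 takes $N(a-a_-+4)/B$ rounds.
\item Step 2 uses exchanges of total size $\mathcal O(dk\log N)$.
\item Step 3 takes $\mathcal O(nd^2w/B)=\mathcal O(dk/B)$ rounds.
\item In Step 4, level $\ell$ is called $2^{L-\ell}$ times, and each call computes one product with $m=\mathcal O(2^\ell w)$. This gives exchanges of total size $\mathcal O(dk)$ per level. The preparatory exchange is needed only once per level, because $x$ and $\bar x$ do not change. It has size $\mathcal O(d2^\ell w\log N)$. The sum over all levels is $\mathcal O(dk\log N)$.
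\end{itemize}
Sum over the epochs up to and including the one with parameter $k$. The differences $a-a_-$ telescope, and the parameters of these epochs sum to at most $2k/\eta$. Moreover, $Na\le(1+\eta)kN/\sigma+k$ and $N/\sigma\le N/s+d$. The epoch therefore ends by the time
\[
t_0+\frac kB\Big((1+\eta)\frac Ns+\frac C\eta\,\chi d\log N\Big)=t_0+\frac{\beta k}{B}.
\]
At every time $t$ in this epoch, the error is at most $2^{-k}\le2^{-B(t-t_0)/\beta}$. This proves the first claim.

\subsection{Linear couplings}

Let $z(x)=Wx$ and $\eta=1/4$. Omit Step 1, since $Dz=W$ is known. In Step 2, apply Lemma \ref{l:eval} to the constant matrix $W$ and the vector $x/(\Lambda+1)$, with $m=\lceil(1+\eta)k\rceil+w$. Keep Step 3. These steps take $\mathcal O(\chi dk/B)$ rounds. It remains to remove the factor $\log N$ from Step 4.

For $0\le\tau\le2^L$, we construct held vectors
\[
v^\tau=\sum_{l<\tau}2^{-(l+2)w}V^l,\qquad I^\tau=\sum_{l<\tau}\big\lfloor2^{(\tau-l+3)w}W\big\rfloor V^l,\qquad\text{with}\quad\|b-Jv^\tau\|_\infty\le2^{-\tau w}.
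\]
Here each $V^l\in\Z^N$ satisfies $\|V^l\|_\infty\le2^{3w}$ and has been shared with range $8w$. The case $\tau=0$ is trivial. Since $\tau<8N$, these formulas imply
\begin{equation}\label{e:I}
\|I^\tau-2^{(\tau+5)w}Wv^\tau\|\lesssim2^{3w}.
\end{equation}

For the inductive step, put $\varepsilon=2^{-(\tau+1)w}$. By \eqref{e:I} and \eqref{e:guard}, the held vector
\[
b^\tau=b-Pv^\tau-2^{-(\tau+5)w}RI^\tau
\]
is within $\varepsilon/4$ of $b-Jv^\tau$ in the maximum norm. Compute $y=\Solve_0(2^{\tau w-1}b^\tau)$, so that $\|b^\tau-2^{1-\tau w}Jy\|_\infty\le\varepsilon/2$. Set $V^\tau=\lfloor2^{2w+1}y\rfloor$, whose entries are at most $2^{3w}$ in absolute value, and share it. This rounding changes the residual by $\lesssim2^{-(\tau+2)w}$, hence by at most $\varepsilon/4$. Thus $\|b-Jv^{\tau+1}\|_\infty\le\varepsilon$.

The agents must still obtain $I^{\tau+1}$. Applying \eqref{e:I} at $\tau$ and at $\tau+1$ gives
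\[
\|I^{\tau+1}-2^wI^\tau\|\lesssim2^{4w}+2^{4w}\|WV^\tau\|\lesssim2^{7w}.
\]
The entries of this difference are thus at most $2^{8w}$ in absolute value. They are linear forms in the shared vectors $V^0,\dots,V^\tau$ with commonly known integer coefficients. By \eqref{e:crt}, one exchange delivers the difference, and hence $I^{\tau+1}$.

Each of the $2^L$ steps uses $\mathcal O(1)$ exchanges of size $\mathcal O(dw)$, for a total size $\mathcal O(dk)$. The final residual is at most $2^{-2^Lw}$, which is all that the Newton estimate used. An epoch therefore takes $\mathcal O(\chi dk/B)$ rounds, and summing over the epochs gives $\beta=C\chi d$. \hfill$\square$

\section{Proof of Theorem \ref{t:low}}\label{s:low}

Let $\mathbf e$ be the first coordinate vector. The corresponding coordinate belongs to agent $1$.

\emph{Proof of (i).} For $j\ge1$, divide the cube $[2^{-j},2^{1-j}]^N$ into cells of side $\delta_j=2^{-j^2}$. Their centers form a product grid $\mathcal T_j$ with $K_j=2^{j^2-j}$ points in each direction. Put $u_j=(N-d)(j^2-j)-j$.

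We first choose signs on $\mathcal T_j$ that are hard to compute. Consider deterministic protocols with a fixed pattern in which, for $\theta\in\mathcal T_j$, agent $i$ knows $\theta_i$. Each agent sends at most $u_j$ bits and receives at most $u_j$ bits, and agent $1$ finally outputs a sign. List the transmitted bits in chronological order, padding the list to length $nu_j$ with bits that have no recipient. Each bit is specified by its sender, its recipients, and a Boolean table with at most $K_j^d2^{u_j}=2^{-j}K_j^N$ entries. One more such table specifies the output. The logarithm of the number of functions computed by these protocols is therefore at most
\[
(nu_j+1)\big(2n+2^{-j}K_j^N\big)=o(K_j^N)\qquad(j\to\infty).
\]
By Hoeffding's inequality, uniformly random signs agree with a given function on at least two thirds of $\mathcal T_j$ with probability at most $\exp(-K_j^N/18)$. For every large $j$, a union bound thus gives $\xi_j:\mathcal T_j\to\{\pm1\}$ such that each of these protocols computes $\xi_j$ correctly on less than two thirds of $\mathcal T_j$. For the other $j$, choose $\xi_j$ arbitrarily.

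We now encode all these signs in one coupling. Fix $\varphi\in C^\infty(\R^N)$ with support in $(-\frac12,\frac12)^N$ and with $\varphi(y)=\mathbf e^\top y$ on $[-\frac14,\frac14]^N$. Define
\[
\psi(x)=\epsilon\sum_{j\ge1}\frac{\delta_j^{s+1}}{j}\sum_{\theta\in\mathcal T_j}\xi_j(\theta)\,\varphi\Big(\frac{x-\theta}{\delta_j}\Big),\qquad z=\nabla\psi .
\]
The summands have disjoint supports, and the derivatives up to order $s+1$ of the $j$-th layer tend to zero uniformly as $j\to\infty$. Hence the series converges in $C^{s+1}$, and $z\in C^s$. Choose $\epsilon\in(0,1/4)$ so small that $\|\nabla^2\psi\|\le1/2$ everywhere.

For $\theta\in\mathcal T_j$, let $f_i(x)=\frac12\|x_i-\theta_i\|^2-\psi(x)$, so that $g_i(x_i,z_i)=x_i-\theta_i-z_i$. Then $H(x)=x-\theta-\nabla\psi(x)$ is $\frac12$-strongly monotone and $\frac32$-Lipschitz. Substitution shows that its zero is
\[
x^*=\theta+\epsilon j^{-1}\delta_j^s\,\xi_j(\theta)\,\mathbf e .
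\]
This point lies in $[0,1]^N$, so the game belongs to $\mathcal G(z,\Lambda)$.

Run the algorithm for $t_j=\lfloor u_j/B\rfloor$ rounds, and let agent $1$ output the sign of $\mathbf e^\top(x(t_j)-\theta)$. Suppose that $C_02^{-rt_j}<\epsilon j^{-1}\delta_j^s$. By \eqref{e:exp}, the output then equals $\xi_j(\theta)$ with probability at least $2/3$ for each $\theta$. Some value of the seed makes it correct on at least two thirds of $\mathcal T_j$, which is impossible for large $j$. Hence, for all large $j$,
\[
rt_j\le sj^2+\log(C_0j/\epsilon).
\]
Dividing by $j^2$ and letting $j\to\infty$ gives $r(N-d)/B\le s$.

\emph{Proof of (ii).} If $\omega>1$, take a partition with $|\mathbb A|/|\mathbb S|=\omega$ and an injection $i\mapsto i'$ from $\mathbb A$ to $\mathbb A'$. For $i\in\mathbb A$, let
\[
f_i=\tfrac12\|x_i-\theta_i\|^2,\qquad f_{i'}=\tfrac12\|x_{i'}-x_i/2\|^2,\qquad z_{i'}(x)=x_i/2 .
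\]
Give every other agent $l$ the cost $\frac12\|x_l\|^2$, and let all other blocks of $z$ vanish. For $\theta\in[0,1]^{d|\mathbb A|}$, this game lies in $\mathcal G(z,\Lambda)$ and has $x_{i'}^*=\theta_i/2$.

For a fixed seed, the actions in $\mathbb A'$ at time $t$ are determined by the at most $|\mathbb S|Bt$ bits received in $\mathbb S$. Each value of these actions is $C_02^{-rt}$-accurate only for $\theta$ in a cube of side $4C_02^{-rt}$. Averaging \eqref{e:exp} over uniform $\theta$ gives
\[
\tfrac23\le2^{|\mathbb S|Bt}\,(4C_02^{-rt})^{d|\mathbb A|}\qquad\text{for all }t,
\]
so $B/r\ge d|\mathbb A|/|\mathbb S|$. If $\omega=1$, use any single pair $i\ne i'$ and count the bits received by $i'$. This gives $B/r\ge d$.

\emph{Proof of (iii).} Say the agent is agent $1$. The games $f_i=\frac12\|x_i-\theta_i\|^2$, with $\theta_1=0$ and the other $\theta_i$ in $[0,1]^d$, belong to $\mathcal G(z,\Lambda)$ for every $z$. For a fixed seed, the estimate at time $t$ takes at most $2^{Bt}$ values. The preceding volume argument, in dimension $N-d$, gives the claim.

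\emph{Proof of (iv).} We use a fooling set. Let $\zeta$ and $\theta=[\theta_2;\dots;\theta_n]$ range over the grid $2^{-k}\{0,\dots,2^k-1\}^{N-d}$. Let the first coordinate of $z_1(x)$ be $\zeta^\top x_{-1}/(2N)$, and let its other coordinates vanish. Take $f_1=\frac12\|x_1-z_1(x)\|^2$ and $f_i=\frac12\|x_i-\theta_i\|^2$ for $i>1$. Then $\mathbf e^\top x^*=\zeta^\top\theta/(2N)$, which is a multiple of $4^{-k}/(2N)$. Agent $1$ can therefore determine $\zeta^\top\theta$ exactly at a time $t=2k/r+o(k)$.

Squared norms take at most $N4^k$ values on the grid, so at least $2^{k(N-d-2)}/N$ grid points have the same norm. Let $\zeta\ne\zeta'$ be two of them. Suppose that the inputs $(\zeta,\zeta)$ and $(\zeta',\zeta')$ produce the same transcript between agent $1$ and the other agents. Then $(\zeta,\zeta')$ produces it too, so agent $1$ cannot distinguish $(\zeta,\zeta')$ from $(\zeta,\zeta)$. This contradicts $\zeta^\top\zeta'<\|\zeta\|^2$.

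These transcripts are thus distinct, and they have a fixed length of at most $2Bt$ bits. Hence $2Bt\ge k(N-d-2)-\log N$. Letting $k\to\infty$ completes the proof. \hfill$\square$

\end{document}
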